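# The price of feature compression: sharp robustness laws for neural network classifiers with arbitrary weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. attribute adversarial fragility to feature compression. On a Gaussian task $x=Az$ in dimension $d$, they prove that a linear network has robustness radius $O(1)$, while the optimal classifier has radius $\Theta(\sqrt d)$. We determine, up to logarithmic factors, how large a gap is forced on non-linear networks when the latent variables have $O(\log d)$ bits. Nothing is assumed about the weights, the training, or computational hardness.

First, among networks of any depth whose first layer has rank $k$, the best radius is $\tilde\Theta(\min\{k^{2/3},\sqrt d\})$. Beyond this radius, robust accuracy falls to chance. Hence $\tilde\Theta(d^{3/4})$ features are necessary and sufficient for optimal robustness.

Second, for Gaussian generators with a general spectrum, we find the best radius of one-hidden-layer ReLU networks of width $m$. When the spectrum decays like $1/j$, it is a fraction $\tilde\Theta(\sqrt{(\log m)/d})$ of the optimal radius. Up to logarithmic factors, no spectrum gives a larger gap.

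## 1 Introduction

Small perturbations often change the output of a neural network (NN) classifier. Gao et al. [1] proposed measuring this fragility against the worst-case performance of the optimal classifier. Their explanation is that a network decides from a few compressed features, so an attacker only needs to move those features.

Their main example [1, Theorem 6] has data $x=Az$, where $A$ is Gaussian, $z\in\{\pm1\}^d$, and the label is $z_d$. A linear network that fits these data exactly reads one feature, and it is less robust than the minimum-distance classifier by a factor of order $\sqrt d$. For non-linear networks, [1] gives a local analysis and experiments.

This leaves the central quantitative question open. How much robustness can a non-linear network obtain from $k$ features, if it chooses them as well as possible and processes them arbitrarily? A random projection, or the last $k$ directions of the QR decomposition of $A$, leaves a radius of at most $O(\sqrt k)$. One might therefore expect that order $d$ features are needed.

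We show that the answer is $k^{2/3}$ (Section 2). We then remove the rank constraint and show that, on data with a decaying spectrum, every one-hidden-layer ReLU network of polynomial width still loses a factor $\tilde\Omega(\sqrt d)$ (Sections 3 and 4). Both results come with matching constructions. The constructions also apply to the binary latent variables of [1]. The impossibility results require the latent variables other than the label to take polynomially many values.

**Related works.** The results differ from earlier work in four ways.

1. Fragility has been proved for networks selected by gradient methods [2, 3, 4]. The bounds here hold for all weights, so adversarial training cannot avoid them.
2. Egosi, Yehudai and Shamir [5] study first-layer width for robust memorization of worst-case sets of $N$ points. Their guarantee contains a factor $N^{-\Theta(1/k)}$, which is negligible here because $N\ge2^d$. Li et al. [6] show by counting that some linearly separable tasks need exponentially large robust networks. We obtain matching bounds on a fixed random model.
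3. The barriers in [7, 8] are computational and concern specially constructed tasks. Ours are unconditional.
4. The lower bounds in [9, 10, 11] concern real-valued approximation or Lipschitz constants, and those in [12] concern the exact decision boundary of a lattice decoder. We constrain only the sign of the output near the data.

Several tools are borrowed. Section 2 uses the reverse Minkowski theorem, together with the decomposition along a densest sublattice from the same paper [13]. Features that are integer combinations of latent variables appear in integer-forcing receivers [14]. The network in Section 3 is the periodic Gaussian decoder of [15, 16], approximated by Barron's sampling method [17]. Section 4 adapts Forster's sign-rank method [18] and uses Diophantine weight reduction in the spirit of Frank and Tardos [19].

**Notations.** Let $n=d-1$, and write $A=[B\ \ a]$ with last column $a$. For odd $q$, the data points are
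$$x=Bz+ya,\qquad z\in\{\pm1,\pm3,\dots,\pm q\}^n,\quad y\in\{\pm1\},$$
and the label is $y$. The task of [1] is the case $q=1$.

A classifier $f:\mathbb R^d\to\mathbb R$ is *$r$-robust at $x$* if $yf(x+e)>0$ whenever $\|e\|\le r$. Its *radius* is the supremum of the $r$ for which this holds at all data points. The optimal radius is half the distance between the classes:
$$r_{\rm opt}=\min\{\|a+Bv\|:\ v\in\mathbb Z^n,\ \|v\|_\infty\le q\}.$$
The linear network of [1] has radius $R_{d,d}$, the distance from $a$ to the span $\mathcal H$ of the columns of $B$.

We write $P_V$ for the orthogonal projection onto $V$, and $\Lambda^*$ for the dual of a lattice $\Lambda$ inside its span. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide powers of $\log d$. "With high probability" means with probability tending to $1$ as $d\to\infty$. A $d\times d$ standard Gaussian matrix $G$ satisfies $\|G\|\le3\sqrt d$ and $\|G^{-1}\|\le d$ with high probability, and we work on this event.

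## 2 Compression to $k$ features leaves robustness $k^{2/3}$ at every depth

A classifier *uses $k$ features* if $f(x)=g(H_1x)$, where $\operatorname{rank}H_1\le k$ and $g$ is any function. Both $H_1$ and $g$ may depend on $A$.

**Theorem 1.** *Let $A$ have independent $\mathcal N(0,1)$ entries. Each of the following holds with high probability.*

- *Suppose $q\ge d^4$. For all $1\le k\le d$, every classifier that uses $k$ features is $Ck^{2/3}\log^{5/2}d$-robust at no more than a fraction $1/2+o(1)$ of the data points.*
- *Given any $k=k(d)$ and $q$, some classifier that uses $k$ features has radius at least $c\min\{k^{2/3}/\log d,\sqrt d\}$. For $k=\lceil d^{3/4}\sqrt{\log d}\rceil$, radius $c\sqrt d$ is attained.*

**Remark 1.** Since $r_{\rm opt}\le\|a\|\le3\sqrt d$, the number of features needed for a constant fraction of the optimal radius is $\tilde\Theta(d^{3/4})$. With polylogarithmically many features, the gap of [1] persists up to logarithmic factors, whatever follows the first layer.

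**Remark 2.** The exponent comes from a balance. At a cost of about $r$, the attacker can replace the label by real shifts of size $1/r$ in the other latent variables. Rounding these shifts to integers costs about $k/\sqrt r$. The two costs agree at $r=k^{2/3}$.

**Proof of the first claim.** We begin with the real shifts.

**Lemma 2.** *With high probability, for every $1\le k\le d$ there is $b\in\mathbb R^n$ with $\|a+Bb\|\le Ck^{2/3}\log d$ and $\|b\|_\infty\le k^{-2/3}$.*

**Proof.** Let $j=\lceil k^{4/3}\log^2d\rceil$. If $j\ge d$, take $b=0$. Otherwise let $P$ project onto the $j$ lowest right singular vectors of $A$, and put $u=Pe_d/P_{dd}=(b,1)$.

The range of $P$ is uniformly distributed, so $\|u\|^2=1/P_{dd}\le2d/j$ except with probability $e^{-cj}$. By Szarek's estimate [20], the $j$-th smallest singular value of $A$ is at most $Cj/\sqrt d$ except with probability $Ce^{-cj}$. Hence $\|Au\|\le C\sqrt j$.

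The law of $b$ is rotation invariant. Except with probability $d^{-2}$, therefore,
$$\|b\|_\infty\le C\|u\|\sqrt{(\log d)/d}\le C\sqrt{(\log d)/j}\le k^{-2/3}.$$
A union bound over $k$ finishes the proof. $\square$

Call a lattice *$\beta$-coarse* if every sublattice of rank $j$ has determinant at least $\beta^j$. Let $t=10(\log d+2)$. We use two published facts about lattices of rank at most $d$.

**(F1)** [13, Theorem 1.2]. If $\Lambda$ is $\beta$-coarse, then $\sum_{w\in\Lambda\setminus0}e^{-\pi t^2\|w\|^2/\beta^2}\le1/2$.

**(F2)** [21, Lemma 4.2]. Suppose $\sum_{\xi\in\Lambda^*\setminus0}e^{-\pi\eta^2\|\xi\|^2}\le1/2$. Draw $\zeta$ from a coset of $\Lambda$ in its span, with probability proportional to $e^{-\pi\|\zeta\|^2/4\eta^2}$. Then $\mathbb E\langle\zeta,u\rangle^2\le8\eta^2$ for every unit vector $u$.

Fix $\beta^2=32\pi t^2\log_2d$. Raising the terms in (F1) to the power $\log_2d$ shows that every $\beta$-coarse lattice satisfies
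$$\sum_{w\in\Lambda}e^{-\|w\|^2/32}\le1+1/d.\tag{1}$$

A rank-$h$ projection of $B$ can have squared Frobenius norm of order $hd$. The next lemma shows that this drops to about $h^2$ if the projected columns must generate a coarse lattice.

**Lemma 3.** *With high probability, the following holds for all $h\ge1$. If the columns of $Y\in\mathbb R^{h\times n}$ generate a $\beta$-coarse lattice of rank $h$, and $\|Yu\|\le\|Bu\|$ for all $u$, then $\|Y\|_F^2\le512h^2\log d$.*

**Proof.** First fix a deterministic $Y'\in\mathbb R^{h\times n}$ of rank $h$. Rotate $\mathbb R^n$ so that $\ker Y'$ is spanned by the first $n-h$ coordinate vectors. If $\|Y'u\|\le2\|Bu\|$ for all $u$, then
$$\|Y'\|_F^2\le4\sum_{j>n-h}\operatorname{dist}(Be_j,\,B\ker Y')^2.$$
The sum is chi-squared with $h(h+1)$ degrees of freedom. The Chernoff bound gives
$$\Pr\big(\|Y'u\|\le2\|Bu\|\text{ for all }u\big)\le2^{h^2}e^{-\|Y'\|_F^2/16}.\tag{2}$$

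Next we discretize the possible lattices. The columns of $Y$ have norm at most $3\sqrt d$, so their lattice has a basis of vectors of norm at most $3h\sqrt d$. Its basis matrix thus belongs to
$$\mathcal J=\{J\in GL_h(\mathbb R):\ \|J\|\le3d^2,\ J\mathbb Z^h\text{ is }\beta\text{-coarse}\}.$$
Let $\mathcal S=\{S:\|S-I\|\le1/3\}$. Choose a maximal family $\mathcal J_0\subset\mathcal J$ for which the sets $\mathcal SJ$ are disjoint. Each has volume $|\det J|^h\operatorname{vol}\mathcal S\ge\operatorname{vol}\mathcal S$ and lies in the operator-norm ball of radius $4d^2$. Hence $|\mathcal J_0|\le(12d^2)^{h^2}$.

By maximality, every $J\in\mathcal J$ satisfies $SJ\in\mathcal J_0$ for some $S$ with $\|S\|,\|S^{-1}\|\le2$. A counterexample $Y$ therefore yields a matrix $Y'=SY$ with three properties: its columns lie in $J'\mathbb Z^h$ for some $J'\in\mathcal J_0$, the event in (2) occurs, and $\|Y'\|_F^2>128h^2\log d$.

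Sum (2) over all such $Y'$, using half of the exponent for the norm condition and half for (1). The total is at most
$$(24d^2)^{h^2}\,d^{-4h^2}\,(1+1/d)^n.$$
Its sum over $h\ge1$ is $o(1)$. $\square$

Assume the conclusions of both lemmas. Let $V$ be a $k$-dimensional space containing the rows of $H_1$. We seek an integer vector $v$ for which $P_V(a+Bv)$ is short.

*Splitting the lattice.* Put $T=P_V+(9d)^{-1}P_{V^\perp}$ and $\Lambda=TB\mathbb Z^n$. Choose a sublattice $\Lambda_0$ minimizing $\det(\Lambda_0)/\beta^{\operatorname{rank}\Lambda_0}$, where the zero lattice has determinant $1$. A minimizer exists and is primitive. Let $\Pi$ project onto the orthogonal complement of $\Lambda_0$ in the span of $\Lambda$. Let $\Gamma=\Pi\Lambda$, and call its rank $h$.

Minimality has two consequences.

- The preimage in $\Lambda$ of a sublattice $\Gamma'\subset\Gamma$ has determinant $\det\Lambda_0\det\Gamma'$. Hence $\Gamma$ is $\beta$-coarse.
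- A primitive sublattice $M\subset\Lambda_0^*$ has determinant $\det(\Lambda_0\cap M^\perp)/\det\Lambda_0$. Hence $\Lambda_0^*$ is $\beta^{-1}$-coarse.

View $Y=\Pi TB$ as an $h\times n$ matrix. Its columns generate $\Gamma$, so $\det\Gamma$ is at most the product of its singular values. If $h\ge k$, this gives
$$1\le\det\Gamma\le(3\sqrt d)^h(9d)^{k-h}=(3\sqrt d)^{2k-h}.$$
Thus $h\le2k$. Since $\|Yu\|\le\|Bu\|$, Lemma 3 gives $\|Y\|_F^2\le Ck^2\log d$.

*Rounding in $\Gamma$.* Take $b$ from Lemma 2. Independently let $v^0_j=\operatorname{sign}b_j$ with probability $|b_j|$, and $v_j^0=0$ otherwise. Then $\mathbb E\|Y(v^0-b)\|^2\le\|b\|_\infty\|Y\|_F^2$. Fix an outcome with
$$\|Y(v^0-b)\|\le Ck^{2/3}\sqrt{\log d}.$$

*Rounding in $\Lambda_0$.* By (F1), fact (F2) applies to $\Lambda_0$ with $\eta=t\beta=O(\log^{5/2}d)$. Markov's inequality gives a point $\zeta\in(I-\Pi)TB(v^0-b)+\Lambda_0$ with $\|P_V\zeta\|\le C\eta\sqrt k$ and $\|\zeta\|\le C\eta\sqrt d$. So some $v\in\mathbb Z^n$ satisfies
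$$TB(v-b)=\Pi TB(v^0-b)+\zeta.$$
Since $P_VT=P_V$, the vector $e=P_V(a+Bv)$ obeys
$$\|e\|\le\|a+Bb\|+\|Y(v^0-b)\|+\|P_V\zeta\|\le Ck^{2/3}\log^{5/2}d.$$
The least singular value of $TB$ is at least $1/(9d^2)$, so also $\|v\|_1=\tilde O(d^{19/6})=o(q)$.

*Pairing the data.* Pair each data point $x$ of label $-1$ with $x'=x+2(a+Bv)$. For all but a fraction $\|v\|_1/q$ of these $x$, the point $x'$ is a data point of label $+1$. The inputs $x+e$ and $x'-e$ have the same projection onto $V$, so the classifier gives them the same output. It is therefore $\|e\|$-robust at no more than one point of each pair. $\square$

**Proof of the second claim.** We first treat $k=\lceil d^{3/4}\sqrt{\log d}\rceil$.

*The features.* Rotate the input so that $a=\alpha e_1$, where $\alpha=\|a\|$. Write the first row of $B$ as $\alpha\mu^T$. The other rows form an $n\times n$ standard Gaussian matrix $B'$, independent of $(\alpha,\mu)$. With high probability, $\alpha$ and $\|\mu\|_1$ are $\Theta(\sqrt d)$, and $\|\mu\|_\infty\le C\sqrt{(\log d)/d}$.

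Draw $N\in\mathbb Z^{n\times k}$ with independent entries, where $N_{ji}=\operatorname{sign}\mu_j$ with probability $|\mu_j|/2$, and $N_{ji}=0$ otherwise. Put $E=2N-\mu\mathbf 1^T$. For $x=(x_1,\bar x)$, define
$$H_1x=(x_1/\alpha)\mathbf 1+E^TB'^{-1}\bar x.$$
On data points, $H_1(Bz+ya)=y\mathbf 1+2N^Tz$. So the features of oppositely labelled points differ by $2o$, where all coordinates of $o$ are odd integers.

It suffices to show that no $e$ with $\|e\|\le r=c_0\sqrt d$ has $H_1e$ equal to such a vector $o$. The $r$-neighborhoods of the two classes then have disjoint images under $H_1$, and $g$ can separate them.

*The matrix $E$.* Given $\mu$, its entries are independent, centered and bounded by $2$. Their variances sum to $O(\sqrt d)$ along every row and column. The matrix Bernstein inequality gives, with high probability,
$$\|E\|\le Cd^{1/4}\sqrt{\log d}\le Ck/\sqrt d.$$
The vectors in a fixed subspace of dimension less than $k$ are determined by fewer than $k$ of their coordinates. A column of $E$ thus lies in that subspace with probability at most $e^{-(\|\mu\|_1-k\|\mu\|_\infty)/2}\le e^{-c\sqrt d}$. Hence $E$ has rank $k$ with high probability. Condition on such $\alpha$ and $E$.

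*The union bound.* Write $^+$ for the pseudoinverse. Projecting away $B'\ker E^T$ gives
$$\min\{\|B'u\|:E^Tu=w\}=\|G_0(E^T)^+w\|,$$
where $G_0$ is a $k\times k$ standard Gaussian matrix acting on the range of $E$.

Suppose $H_1e=o$ and $\|e\|\le r$. Let $\theta$ be the first coordinate of $e$ divided by $\alpha$. For small $c_0$ we have $|\theta|\le1/2$, so $w=o-\theta\mathbf 1$ satisfies $\|w\|\ge\|o\|/2$ and $\|G_0(E^T)^+w\|\le r$. On a fixed plane containing $(E^T)^+o$ and $(E^T)^+\mathbf 1$, the least singular value of $G_0$ is then at most $Cc_0k/\|o\|$.

If a $k\times2$ Gaussian matrix has least singular value at most $\lambda$, one column is within $\sqrt2\lambda$ of the span of the other. This has probability at most $(C\lambda/\sqrt k)^{k-1}$. So a given $o$ is reached with probability at most $(Cc_0\sqrt k/\|o\|)^{k-1}$.

Always $\|o\|\ge\sqrt k$. On the high-probability event $\|B'^{-1}\|\le d$, only vectors with $\|o\|\le d^2$ can be reached. At most $(C2^i)^k$ integer vectors have norm at most $2^{i+1}\sqrt k$. Summing over dyadic shells gives $Cd^2(Cc_0)^{k-1}=o(1)$ when $c_0$ is small.

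*Other values of $k$.* If $k\le\log d$, use the linear network, whose radius $R_{d,d}$ exceeds $\log^{-1/3}d$ with high probability. Otherwise take the largest $d_0\le d$ with $\lceil d_0^{3/4}\sqrt{\log d_0}\rceil\le k$. Projecting away the first $d-d_0$ columns of $A$ is a contraction that leaves the same Gaussian task in dimension $d_0\to\infty$. The construction above gives radius $c\sqrt{d_0}$, which is enough. $\square$

## 3 One hidden layer loses a factor $\sqrt d$ even at full rank

We now let $A=\Sigma G$, where $G$ is standard Gaussian and $\Sigma$ is fixed, with singular values $\sigma_1\ge\dots\ge\sigma_d$. Normalize $|\det\Sigma|=1$, and assume $\kappa=\sigma_1/\sigma_d\le2^d$. Define
$$\Delta=\min_{1\le p\le d}\ p\,(\sigma_1\cdots\sigma_p)^{1/p}.$$
A *network of width $m$* is an affine function plus $\sum_{i\le m}c_i\operatorname{ReLU}(\langle w_i,x\rangle+b_i)$, with arbitrary real parameters.

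**Theorem 4.** *Suppose $q\ge\kappa d^4$. With high probability:*

- *For all $d\le m\le e^{cd}$, every network of width $m$ fails to be $C\sqrt{d\log d\log m}$-robust on at least a fraction $m^{-C}$ of the data points.*
- *For all $m\ge(q\kappa d)^C$, some network of width $m$ has radius at least $c\min\{\sqrt{d\log m/\log d},\ r_{\rm opt}\}$.*
- *The optimal radius satisfies $c\Delta/\sqrt{\log d}\le r_{\rm opt}\le Cd\sqrt{\log d}$.*

**Remark 3.** If $\sigma_j\propto1/j$, then $\kappa=d$ and $\Delta=\min_p p\,(d!)^{1/d}/(p!)^{1/p}\ge d/e$. Take $q$ of order $d^5$. For $d^C\le m\le e^{cd}$, the best radius $r_m$ at width $m$ then satisfies
$$\frac c{\log d}\sqrt{\frac{\log m}d}\ \le\ \frac{r_m}{r_{\rm opt}}\ \le\ C\log d\,\sqrt{\frac{\log m}d}.$$
The left inequality holds for every $\Sigma$ once $m\ge(q\kappa d)^C$. Up to logarithmic factors, the gap $\sqrt d$ proposed in [1] is thus the largest that this model forces on such networks.

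**Remark 4.** For $\Sigma=I$, the second claim and Theorem 1 give a network of polynomial width with radius $c\sqrt d$. Its data set contains all $2^d$ points of [1, Theorem 6]. So one hidden layer closes the gap in that example.

We prove the last two claims here and the first in Section 4. Let $K=\lceil C_0\log d\rceil$ for a large constant $C_0$, and let $s_0=\sqrt{d/K}$.

**Lemma 5.** *With high probability:*

1. $R_{d,d}\le\log d$;
2. $\sum_{v\in\mathbb Z^d}e^{-\|Av\|^2/2s_0^2}\le2$;
3. *every nonzero vector of $(B\mathbb Z^n)^*$ has norm at least $c/\sqrt{\log d}$;*
4. *every nonzero vector of $A\mathbb Z^d$ has norm at least $c\Delta/\sqrt{\log d}$.*

**Proof.** We may take $\Sigma$ diagonal. For $N\in\{n,d\}$, we first show
$$\sum_{v\in\mathbb Z^N,\ 0<\|v\|\le8^d}(1+K\|v\|^2/N)^{-N/2}=o(1).\tag{3}$$
Let $h_0=N/\log d$. At most $(2N+1)^h$ vectors have $\|v\|^2=h$. For $h\le h_0$, concavity of the logarithm bounds each term by $d^{-h\log(1+C_0)/2}\le d^{-3h}$. The shell $4^ih_0<\|v\|^2\le4^{i+1}h_0$ has at most $(C2^i)^N$ vectors, each contributing at most $(C_04^i)^{-N/2}$. There are $O(d)$ shells, so (3) follows.

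Suppose events indexed by $v$ have probabilities at most
$$\big(p/(eK\|v\|^2)\big)^{p/2}\quad\text{for all integers }2\le p\le N.\tag{4}$$
Taking $p=\min\{K\|v\|^2,N\}$ bounds these by the terms of (3). So with high probability none of them occurs for $0<\|v\|\le8^d$. Since $\|A\|,\|A^{-1}\|\le d2^d$, longer $v$ cannot violate (3) or (4) of the lemma, and they contribute $o(1)$ to the sum in its second assertion.

We also use a volume identity: if $\omega$ is uniform on the unit sphere of $\mathbb R^N$, then $\mathbb E\|S^{-1}\omega\|^{-N}=|\det S|$.

*Assertion 1.* Let $\omega$ be a unit normal to the first $n$ columns of $G$. Then $R_{d,d}=|\langle\omega,Ge_d\rangle|/\|\Sigma^{-1}\omega\|$, which has mean at most $1$. Apply Markov's inequality.

*Assertion 2.* Minkowski's determinant inequality gives
$$\mathbb Ee^{-\|Av\|^2/2s_0^2}=\det(I+\|v\|^2\Sigma^2/s_0^2)^{-1/2}\le(1+K\|v\|^2/d)^{-d/2}.$$
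Apply (3) and Markov's inequality.

*Assertion 3.* Write the first $n$ columns of $G$ as $UJ$, where $U$ is a uniformly chosen orthonormal basis of their span. Put $S=(U^T\Sigma^2U)^{1/2}$, so $\det S\le1/\sigma_d\le4^n$. The dual vector $\xi$ with $B^T\xi=v$ has norm $\|S^{-1}J^{-T}v\|$.

Given $U$, the vector $J^{-T}v$ has a uniform direction and an independent length $\|v\|/\chi$, where $\chi^2$ is chi-squared with two degrees of freedom. Since $\mathbb E\chi^p\le p^{p/2}$, for $2\le p\le n$ we get
$$\Pr(\|\xi\|\le\ell)\le(16\ell^2p/\|v\|^2)^{p/2}.$$
This is (4) when $\ell^2=1/(16eK)$.

*Assertion 4.* Multiply the maximal density of the first $p$ coordinates of $Av$ by the volume of a ball of radius $\ell$. This gives
$$\Pr(\|Av\|\le\ell)\le\big(e\ell^2p/(\Delta^2\|v\|^2)\big)^{p/2},$$
which is (4) when $\ell=\Delta/(e\sqrt K)$. $\square$

From now on put $L=2B\mathbb Z^n$ and $p_y=B\mathbf 1+yP_{\mathcal H}a$. Projection onto $\mathcal H$ moves each data point by $R_{d,d}$ and sends class $y$ into the coset $p_y+L$.

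**Proof of the third claim.** A minimizer of $\|a+Bv\|$ over $\mathbb Z^n$ has $\|v\|\le\|A\|\|A^{-1}\|\le3\kappa d^{3/2}\le q$. Therefore
$$r_{\rm opt}^2=R_{d,d}^2+\operatorname{dist}(P_{\mathcal H}a,\,B\mathbb Z^n)^2.\tag{5}$$
Assertion 4 gives the lower bound. Banaszczyk [22] proved that the covering radius of a rank-$n$ lattice, multiplied by the minimum distance of its dual, is at most $n/2$. With Assertions 1 and 3, this gives the upper bound. $\square$

**Proof of the second claim.** Assertion 2 implies $r_{\rm opt}\ge s_0\ge2R_{d,d}$. By (5), the two cosets are at distance at least $r_{\rm opt}$. Put $s=s_0/4$ and $r=\min\{r_{\rm opt}/4,\ s\sqrt{(\log m)/2}\}$, so that $r\ge s$. On $\mathcal H$ define
$$\vartheta(x)=\frac{\sum_{w\in L}e^{-\|x-w\|^2/2s^2}}{\sum_{w\in L}e^{-\|w\|^2/2s^2}}=\mathbb E\cos\langle\xi,x\rangle.$$
The second equality is Poisson summation, with $\xi\in2\pi L^*$ drawn with probability proportional to $e^{-s^2\|\xi\|^2/2}$. It shows that a periodic Gaussian sum is largest at $0$. Pairing $w$ with $-w$ gives $\vartheta(x)\ge e^{-\|x\|^2/2s^2}$. Comparing Laplacians at $0$ then gives $\mathbb E\|\xi\|^2\le n/s^2$.

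If $\operatorname{dist}(x,L)\ge3r$, splitting the exponent in half and using Assertion 2 gives $\vartheta(x)\le2e^{-9r^2/4s^2}$. Let $F(x)=\vartheta(x-p_{+1})-\vartheta(x-p_{-1})$. Within distance $r$ of $p_y+L$,
$$yF\ge e^{-r^2/2s^2}-2e^{-9r^2/4s^2}\ge\tfrac12m^{-1/4}.$$

All perturbed data points lie in the ball of radius $M=(q\kappa d)^2$. On $[-M,M]$, a smooth function $\varphi(u)$ equals an affine function plus $\int_{-M}^M\varphi''(b)\operatorname{ReLU}(u-b)\,db$. Applying this to each cosine writes $F$ as an affine function plus a signed mixture of ReLUs with unit weight vectors. The mixture has total variation at most $4Mn/s^2$.

Sample $m$ neurons from this mixture. Each is $1$-Lipschitz and bounded by $2M$. Hoeffding's inequality on a net of mesh $M/\sqrt m$ gives an outcome with uniform error at most
$$C(M^2n/s^2)\sqrt{n(\log m)/m}.$$
This is below $m^{-1/4}/2$ for $m\ge(q\kappa d)^C$. Composing with $P_{\mathcal H}$ gives the required network. $\square$

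## 4 Unrestricted weights cannot close the gap

The first claim of Theorem 4 assumes no output margin, so the network cannot simply be replaced by an approximation. We use robustness to replace it by a function of low rank with the same signs.

**Lemma 6.** *Let $f$ be a network of width $m$ on $\mathbb R^n$, and let $\rho\ge1$. Let $X_y$ be the set of $x\in\mathbb Z^n$ with $\|x\|\le\rho$ such that $yf>0$ on the closed unit ball about $x$. There are maps $\phi,\psi:\mathbb Z^n\to\mathbb R^D$, with $D\le(2mn\rho)^C$, such that*
$$y\langle\phi(u),\psi(v)\rangle>0\quad\text{whenever }u+v\in X_y.$$

**Proof.** Absorb into the affine part every neuron that is affine on the ball of radius $\rho+1$. We may then assume $\|w_i\|=1$ and $|b_i|\le\rho+1$.

*Choosing a direction.* Draw $\theta$ uniformly from $\{1,\dots,m+1\}^n$. Some coordinate of $w_i$ has magnitude at least $n^{-1/2}$, so $|\langle w_i,\theta\rangle|<1/(2\sqrt n)$ has probability at most $1/(m+1)$. Fix $\theta$ avoiding all these events. Since $\operatorname{ReLU}(u)=u+\operatorname{ReLU}(-u)$, we may assume $\langle w_i,\theta\rangle>0$. Then
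$$f(x+t\theta)=g_0(x+t\theta)+\sum_ig_i(x+t\theta)\,\mathbf 1[t>t_i(x)],$$
where all $g_i$ and $t_i$ are affine, and $|t_i(x)|\le6\sqrt n\rho$ for $\|x\|\le\rho$.

*Aligning the breakpoints with a grid.* Put $T=\lceil7\sqrt n\rho\rceil$ and $N_0=(m+1)n\ge\|\theta\|$. Dirichlet's simultaneous approximation theorem gives a multiple $N$ of $N_0$, at most $N_0T^{m(n+1)}$, such that every coefficient of every $Nt_i$ is within $1/T$ of an integer. Rounding these coefficients gives integer affine functions $\nu_i$ with $|Nt_i(x)-\nu_i(x)|<1/2$ for $\|x\|\le\rho$.

Let $\lambda_j=(j+\frac12)/N$ for integers $-NT\le j<NT$. For integer $x$ with $\|x\|\le\rho$,
$$2Nf(x+\lambda_j\theta)=Q_{x,j}(g):=2N\Big(g_0(x+\lambda_j\theta)+\sum_ig_i(x+\lambda_j\theta)\mathbf 1[j\ge\nu_i(x)]\Big).$$
Keep the $\nu_i$ fixed. Then $Q_{x,j}$ is a linear form in the at most $M=(m+1)(n+1)$ coefficients of the $g_i$. Its own coefficients are integers of magnitude at most $Z=4NT(m+1)$.

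*Bounding the coefficients.* Consider the linear system
$$yQ_{x,j}(g')\ge1\qquad(y=\pm1,\ x\in X_y,\ |\lambda_j|\le1/N_0).$$
A multiple of $g$ solves it. Cramer's rule on a minimal face gives a solution $g'$ with entries at most $(MZ)^M$ in magnitude. Hence $|Q_{x,j}(g')|\le W:=(MZ)^{M+1}$ for all $x$ and $j$ under consideration.

*Averaging.* Let $J=\lceil2(TN_0)^2\log(2NTW)\rceil$, which is at most $(2mn\rho)^C$. Define
$$F(x)=\sum_j(1-\lambda_j^2/T^2)^J\,Q_{x,j}(g').$$
For $x\in X_y$, all terms with $|\lambda_j|\le1/N_0$ have sign $y$. Since $\lambda_0\le1/(2N_0)$, each remaining weight is less than $1/(2NTW)$ times the weight at $j=0$. Thus $yF(x)>0$.

The sum of a polynomial in $j$ over $\nu\le j<NT$ is a polynomial in $\nu$ of degree one higher. Therefore
$$F(x)=F_0(x)+\sum_i\big(g_i'(x)U_i(\nu_i(x))+V_i(\nu_i(x))\big),$$
where $F_0$ is affine and $U_i,V_i$ are polynomials of degree at most $2J+2$. As a function of $u$, this expression at $u+v$ lies in the span of $1$, $F_0(u)$, $\nu_i(u)^l$ and $g_i'(u)\nu_i(u)^l$, for $l\le2J+2$. Let $\phi(u)$ list these functions and let $\psi(v)$ list their coefficients. $\square$

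**Proof of the first claim of Theorem 4.** Restrict the network $f$ to $\mathcal H\cong\mathbb R^n$. By Lemma 5, the nonzero vectors of $2\pi L^*$ have norm at least $\ell=c/\sqrt{\log d}$. For a large constant $C_2$, set
$$\tau=3\sqrt n/\ell,\qquad s=C_2\sqrt{\log m}/\ell,\qquad\varepsilon=2e^{-s^2\ell^2/2}.$$
Call $x\in p_y+L$ *safe* if $yf>0$ within distance $4s\sqrt n$ of $x$ in $\mathcal H$. If the projection of a data point is unsafe, then $f$ is not $(4s\sqrt n+R_{d,d})$-robust at that data point. It suffices to count unsafe points.

*Step 1: the smoothed cosets look uniform to product tests.* Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$. By packing, at most $(2i+3)^n$ vectors of $2\pi L^*$ have norm at most $(i+1)\ell$. Poisson summation then gives, for all $x$ and all $\sigma\ge\tau$,
$$\det L\sum_{w\in L}\gamma_\sigma(x-w)\le\sum_{\xi\in2\pi L^*}e^{-\tau^2\|\xi\|^2/2}\le2.\tag{6}$$
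Define
$$\pi_y(x)=\det L\sum_{w\in p_y+L}\gamma_s(x-w)=\sum_{\xi\in2\pi L^*}e^{-s^2\|\xi\|^2/2}e^{i\langle\xi,x-p_y\rangle}.$$

Let $u,v$ be independent with density $\gamma_\tau$. By (6), the Gram matrix of the functions $e^{i\langle\xi,u\rangle}$ has row sums at most $2$. Hence $\sum_\xi|\mathbb E\,\varphi(u)e^{i\langle\xi,u\rangle}|^2\le2\,\mathbb E\varphi^2$ for every square-integrable real $\varphi$. By the Cauchy–Schwarz inequality, any maps $\hat\phi,\hat\psi$ into a Euclidean unit ball satisfy
$$\big|\mathbb E\,(\pi_y(u+v)-1)\,\langle\hat\phi(u),\hat\psi(v)\rangle\big|\le\varepsilon.\tag{7}$$

*Step 2: the network supplies such a test.* Round $u,v$ to the grid $s\mathbb Z^n$. This moves $u+v$ by at most $s\sqrt n$.

Partition the space of $u$ into a large finite number of parts of equal probability. Choose the partition so that, apart from exceptional parts of total probability at most $2e^{-n/2}$, each part lies in one grid cell and in the ball of radius $2\tau\sqrt n$. Call $(u,v)$ *$y$-good* if $u$ is not in an exceptional part, $\|v\|\le2\tau\sqrt n$, and $u+v$ is within $2s\sqrt n$ of a safe point of $p_y+L$.

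For a $y$-good pair, $yf>0$ within distance $s$ of the rounded sum. Apply Lemma 6 in units of $s$, with $\rho=13n$. It assigns vectors in $\mathbb R^D$ to the non-exceptional parts and to the rounded values of $v$, with inner product of sign $y$ on every $y$-good pair. Here $D\le m^{C_1}$, and $C_1$ does not depend on $C_2$.

Assign the remaining vectors arbitrarily. Only finitely many strict inequalities are involved, so after a small perturbation all vectors are nonzero and those of the parts are in general position.

Forster's theorem [18, Theorem 4.1] states that any finite family of at least $D$ vectors in general position in $\mathbb R^D$ has an invertible linear image whose normalized vectors have average outer product $I/D$. Apply this map to the vectors of the parts and its inverse transpose to the others, and normalize. We obtain $\Phi(u,v)=\langle\hat\phi(u),\hat\psi(v)\rangle$ with
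$$|\Phi|\le1,\qquad\mathbb E\Phi^2=1/D,\qquad y\Phi\ge\Phi^2\ \text{ on }y\text{-good pairs}.$$
Inequality (7) applies to $\Phi$, and also to $\Phi^2=\langle\hat\phi\otimes\hat\phi,\hat\psi\otimes\hat\psi\rangle$. Hence
$$\sum_{y=\pm1}\mathbb E\,\pi_y(u+v)\,(y\Phi-\Phi^2)\le-2/D+4\varepsilon.\tag{8}$$

*Step 3: unsafe points must account for (8).* Put $M=(4\tau+2s)\sqrt n$ and $\omega(x)=\det L\cdot\gamma_{\sqrt{2\tau^2+s^2}}(x)$. Let $\delta$ be the sum of $\omega(x)$ over the unsafe points of both cosets with $\|x\|\le M$. We bound the $\pi_y$-weighted probability that a pair is not $y$-good.

- By (7) applied to indicators, pairs with $u$ exceptional or $v$ too long contribute $O(\varepsilon+e^{-n/2})$.
- By (6), the terms of $\pi_y$ with $\|u+v-w\|>2s\sqrt n$ contribute at most $2e^{-n/2}$.
- Every remaining term comes from an unsafe $w$ with $\|w\|\le M$, and contributes at most $\omega(w)$.

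Since $y\Phi-\Phi^2\ge-2$ everywhere, (8) gives
$$1/D\le\delta+C(\varepsilon+e^{-n/2}).$$
For $C_2$ large and $m\le e^{cd}$, we conclude that $\delta\ge1/(2D)$.

*Step 4: averaging over locations.* The same argument applies to $f(\cdot+x_0)$ for every $x_0=2Bh$ with $h\in\mathbb Z^n$. If $Bz+yP_{\mathcal H}a$ is within $M$ of $x_0$, then
$$\|z-2h\|\le(M+\|a\|)\|A^{-1}\|\le\kappa d^{5/2}.$$
So when $\|2h\|_\infty\le q-\kappa d^{5/2}$, every point counted in $\delta$ is the projection of a data point. Since $q\ge\kappa d^4$, there are at least $(q+1)^n/2$ such centers.

By (6), each point receives total weight at most $2$ from all centers. Thus at least $(q+1)^n/(8D)$ of the $2(q+1)^n$ data points have unsafe projections. This is a fraction at least $m^{-C}$. $\square$

## 5 Conclusion

On Gaussian generative data with polynomially many latent values, the cost of feature compression is now known up to logarithmic factors. A classifier with $k$ features can reach radius $\min\{k^{2/3},\sqrt d\}$ and no more, at any depth. For decaying spectra, one hidden layer of polynomial width loses a factor $\tilde\Theta(\sqrt d)$ under every choice of weights.

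Three limitations remain. The impossibility results do not cover binary latent variables. The classifier constructed in Theorem 1 is not shown to be efficient after its first layer. Theorem 4 concerns one hidden layer, and it guarantees fragility only on a fraction $m^{-C}$ of the data.
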